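# On Lattice Trend Filtering: Two-Level Error Bound and Almost-Linear-Time Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph trend filtering on images is a central filtering-clustering problem, and a badly conditioned one. Dual gradient ascent converges linearly on it, but the error bound constant behind this rate grows polynomially with the size of the image. We show that this growth is not an intrinsic cost. For every odd order and every dimension, a deterministic algorithm solves trend filtering on a lattice with $n$ vertices to relative accuracy $\varepsilon$ in $n^{1+o(1)}\log(1/\varepsilon)$ operations, for all data and all regularization parameters. The key is a *two-level global error bound* whose constant does not depend on $n$. It holds for Sobolev energies under arbitrary pointwise convex constraints, so the method also covers multichannel penalties and obstacle problems of any order. We also give evidence that parity matters: the same running time for all even orders would solve dense, polynomially conditioned linear systems with entries in $\{1,2\}$ in almost quadratic time.

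## 1 Introduction

Trend filtering [13] and its extension to graphs [23] estimate a signal by penalizing its discrete derivatives. Both are *filtering-clustering problems*,

$$\min_\beta\ \Phi(\beta):=f(\beta)+\lambda\sum_j\|D_j\beta\|_p, \tag{1}$$

where $f$ is smooth and strongly convex and the $D_j$ are difference operators. The poor conditioning of these operators is the main computational obstacle [21].

Ho, Lin and Jordan [11] studied (1) through a global error bound for its dual, and deduced linear convergence of generalized dual gradient ascent (GDGA). Their experiments concern trend filtering of images. Their complexity bounds contain the error bound constant, and the conference version of their paper asks how large it is for graph trend filtering. Explicit constants for lasso-type problems appear in [5].

On a lattice the constant is large. Take odd order $k$, side length $N$, and data equal to a small multiple of the lowest nonconstant Laplacian eigenvector. The dual constraints never bind, and GDGA contracts the error by only $1-O(N^{-2(k+1)})$ per iteration. We therefore ask whether some other algorithm attains high accuracy at little more than the cost of reading the image.

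This is known in two cases. Order zero is a network flow problem [4, 6], and one-dimensional problems have bounded treewidth [10]. For $k\geq1$ in dimension $d\geq2$, we know of no such result. With $n=N^d$, accelerated dual gradient steps cost about $n^{1+(k+1)/d}$ operations per digit. Interior-point methods with nested dissection need $\widetilde O(n^{3/2})$ operations for linear programs with the sparsity pattern of an image [8]. The grid-independent rates of [12], for total variation denoising, are polynomial in $1/\varepsilon$.

A second line of work treats obstacle problems, which for odd $k$ is what the dual is. Second-order obstacle problems admit multilevel and flow-based solvers [2, 7]. For fourth-order problems, Park [20] proved scalability of a two-level Schwarz method by means of a positivity-preserving coarse interpolation. In such methods the coarse correction must be feasible by itself. We drop that requirement and let the local problems restore feasibility.

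**Our contributions.** There are three main results.

1. We prove a two-level global error bound whose constant is independent of the lattice size, the data and the constraint sets (Theorem 3.3). It needs neither polyhedrality nor strict complementarity.

2. We solve odd-order trend filtering on a $d$-dimensional lattice in $n\,e^{O((\log\log n)^2)}\log(1/\varepsilon)$ operations (Theorem 5.1). The exponent of $n$ is optimal. The algorithm extends to multichannel $\ell_p$ penalties, general losses and obstacle problems of any order.

3. We reduce dense linear systems to even-order trend filtering of images (Theorem 6.1). Thus the second result cannot hold for all even orders without a major advance in linear algebra.

Several ingredients are borrowed. The coarse space is that of the partition of unity method [17], and Lemma 3.2 follows the pattern of the fictitious space lemma [18]. Eliminating nonlinear subdomain problems is familiar from [14]. Obtaining high accuracy from constant-factor models is iterative refinement [1, 7]. Lemma 4.1 is a fixed-block-size version of a theorem of Dong et al. [9], which we prove for inexact function values. Our contribution is a model that is accurate within a constant factor and lets every large patch interact with the rest through $O(1)$ numbers, together with the recursion that it permits.

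**Paper Organization.** Section 2 sets up the problem and Section 3 proves the error bound. Section 4 gives the recursive algorithm, and Section 5 applies it. Section 6 treats even orders. The two longer proofs are in Section 7, and Section 8 discusses limitations.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $q$ for the exponent conjugate to $p$. The *gap* of a feasible point is its objective value minus the optimal value. The letters $c,C$ denote positive constants that may change between occurrences.

## 2 Background

### 2.1 Lattice trend filtering problems

Let $B$ be the incidence matrix of the grid graph on $\{1,\dots,N\}^d$, with $N\geq 2$. Put $L=B^\top B$ and $n=N^d$. Graph trend filtering of order $k$ uses the operator $D=L^{(k+1)/2}$ for odd $k$ and $D=BL^{k/2}$ for even $k$ [23].

Until Section 6, $k$ is odd and $m=k+1$. We allow signals with $b$ channels:

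$$\min_\beta\ \tfrac12\|y-\beta\|^2+\lambda\sum_v\|(L^{m/2}\beta)(v)\|_p,\qquad \beta(v)\in\mathbb R^b. \tag{2}$$

The case $b=1$ is graph $\ell_1$-trend filtering. Let $\beta^*$ be the minimizer.

**Definition 1.** *A point $\beta$ is $\varepsilon$-accurate if $\|\beta-\beta^*\|^2\le\varepsilon\|y\|^2$.*

**Assumption 2.1.** *The integers $d,m,b$ are fixed, and constants depend only on them unless stated otherwise. An operation is a real arithmetic operation, comparison or square root, or the projection of one vector of $\mathbb R^b$ onto its constraint set.*

For $p\in\{1,2,\infty\}$, the projections that we need take $O(1)$ arithmetic operations.

### 2.2 The problem in different forms

Reflect $y$ evenly in every coordinate to obtain data on the torus of side $2N$. On reflected signals the torus Laplacian acts as the grid Laplacian. By uniqueness, the minimizer on the torus is the reflection of $\beta^*$. It therefore suffices to solve (2) on $\mathbb T_N=(\mathbb Z/N\mathbb Z)^d$.

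Let $\partial_ja(v)=a(v+e_j)-a(v)$, and let $\nabla^la$ list all the differences $\partial_{j_1}\cdots\partial_{j_l}a$. On a torus, $\|\nabla^la\|^2=\langle a,L^la\rangle$. The dual of (2) is

$$\min_\alpha\ \bar f(\alpha):=\tfrac12\|y-L^{m/2}\alpha\|^2\quad\text{s.t. }\|\alpha(v)\|_q\le\lambda\ \text{ for all }v. \tag{3}$$

Put $\beta(\alpha)=y-L^{m/2}\alpha$. For feasible $\alpha$ and optimal $\alpha^*$, the optimality condition gives

$$\tfrac12\|\beta(\alpha)-\beta^*\|^2=\tfrac12\|\nabla^m(\alpha-\alpha^*)\|^2\le\bar f(\alpha)-\bar f(\alpha^*). \tag{4}$$

For $h>0$ we use the Sobolev norm $[a]_h^2:=\|\nabla^ma\|^2+h^{-2m}\|a\|^2$. Applying $t^l\le1+t^m$ to the eigenvalues of $h^2L$ yields

$$h^{l-m}\|\nabla^la\|\le[a]_h,\qquad 0\le l\le m. \tag{5}$$

The recursion runs on the following class of problems, in which $m\geq1$ may have either parity.

**Definition 2.** *A Sobolev problem of size $N$ is*

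$$\min_{a:\mathbb T_N\to\mathbb R^b}\ F(a):=\tfrac12[a]_N^2+\langle g,a\rangle\quad\text{s.t. }a(v)\in\mathcal C_v\ \text{ for all }v, \tag{6}$$

*where $g$ is arbitrary and the $\mathcal C_v$ are nonempty closed convex sets.*

## 3 Two-Level Error Bound

In this section we compare (6) with a model in which each patch has its own copy of the unknown. Throughout, $N\geq N_0$ for a sufficiently large constant $N_0$.

### 3.1 Problem structure

Set
$$K=\lfloor N^{1/5}\rfloor,\qquad h=N/K,\qquad M=K^d,\qquad N'=\lceil6h\rceil.$$
We choose $N_0$ so that $K\geq7$, $h\geq2m$ and $N'\le N^{9/10}$.

Place $M$ centres on a regular grid of spacing $h$. Let $Q_i$ and $Q_i^+$ be the sets of vertices at sup-distance less than $h$ and $2h$ from the $i$-th centre. Tensor products of a fixed $C^m$ piecewise polynomial give functions $\eta_i\geq0$, supported in $Q_i$, with
$$\sum_i\eta_i=1,\qquad |\nabla^l\eta_i|\le Ch^{-l}\quad(0\le l\le m).$$
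Let $\chi_i$ be the sum of the $\eta_j$ over the $3^d$ centres equal or adjacent to centre $i$. Then $\chi_i=1$ on $Q_i$, and $\chi_i$ is supported in $Q_i^+$. We identify the cube of radius $3h$ about each centre with a box in its own copy of $\mathbb T_{N'}$.

For $\chi\in\{\eta_i,\chi_i\}$, the discrete product rule gives the pointwise bound

$$|\nabla^m(\chi a)|^2+h^{-2m}|\chi a|^2\le C\sum_{l=0}^mh^{2(l-m)}|\nabla^la|^2. \tag{7}$$

The left side vanishes at distance greater than $m$ from the support of $\chi$.

The first lemma is the standard discrete Poincaré inequality of order $m$. A subscript $Q$ restricts a norm to differences whose stencils lie in $Q$.

**Lemma 3.1.** *Let $Q\subset\mathbb Z^d$ be a box with more than $m$ and at most $s$ points per side. For every $a$ there is a polynomial $P$ of degree less than $m$ such that $\|\nabla^l(a-P)\|_Q\le s^{m-l}\|\nabla^ma\|_Q$ for $0\le l\le m$.*

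*Proof.* Choose $P$ so that every difference of $a-P$ of order less than $m$ has mean zero on the box where it is defined. These conditions form a triangular system for the coefficients of $P$. A mean-zero function on such a box satisfies $\|u\|\le s\|\nabla u\|$. Apply this inequality $m-l$ times. □

On each $Q_j^+$, fix an orthonormal basis of the $\mathbb R^b$-valued polynomials of degree less than $m$. A coefficient vector $x$ specifies polynomials $P_1,\dots,P_M$ and the *coarse function*
$$Zx=\sum_j\eta_jP_j.$$
On $Q_i$, this function depends on only $r=3^db\binom{m-1+d}{d}=O(1)$ coordinates of $x$. We denote them by $E_ix$.

The second lemma says that gluing and splitting each change the energy by at most a constant factor.

**Lemma 3.2.** *There is a constant $\kappa\geq1$ with the following properties.*

*(a) For all $x$ and all functions $u_i$ on $\mathbb T_{N'}$,*
$$\Big[Zx+\sum_i\eta_iu_i\Big]_N^2\le\kappa\Big([Zx]_N^2+\sum_i[u_i]_{N'}^2\Big).$$

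*(b) For every $\delta$ on $\mathbb T_N$, there are $x$ and $u_i$ such that $Zx+u_i=\delta$ on $Q_i$ for each $i$, and*
$$[Zx]_N^2+\sum_i[u_i]_{N'}^2\le\kappa[\delta]_N^2,\qquad\|x\|_\infty\le\kappa N^m[\delta]_N.$$

*Proof.* By (7), by (5) on $\mathbb T_{N'}$, and since $N'\le7h$, we have $[\eta_iu_i]_N\le C[u_i]_h\le C[u_i]_{N'}$. The patches have bounded overlap, which proves (a).

For (b), let $P_j$ be the polynomial given by Lemma 3.1 for $\delta$ on $Q_j^+$. Put $e=\delta-Zx=\sum_j\eta_j(\delta-P_j)$. Bounded overlap, (7) and Lemma 3.1 give
$$[e]_h^2\le C\sum_j\sum_{l=0}^mh^{2(l-m)}\|\nabla^l(\delta-P_j)\|_{Q_j^+}^2\le C\|\nabla^m\delta\|^2.$$
Hence $[Zx]_N\le C[\delta]_N$. Set $u_i=\chi_ie$, so that $Zx+u_i=\delta$ on $Q_i$. Summing (7) over $i$ and using (5) gives $\sum_i[u_i]_{N'}^2\le C[e]_h^2$. Finally,
$$\|P_j\|_{Q_j^+}\le\|\delta\|+Ch^m\|\nabla^m\delta\|\le CN^m[\delta]_N.\qquad\square$$

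### 3.2 The error bound holds with a size-independent constant

Fix a feasible point $a$ of (6), and let $G=\nabla F(a)$. For each patch define

$$\begin{aligned}f_i(E_ix):=\min_{u:\mathbb T_{N'}\to\mathbb R^b}\ &\frac\kappa2[u]_{N'}^2+\sum_{v\in Q_i}\eta_i(v)\langle G(v),Zx(v)+u(v)\rangle\\ \text{s.t. }\ &a(v)+Zx(v)+u(v)\in\mathcal C_v\quad(v\in Q_i).\end{aligned} \tag{8}$$

Up to scaling and an additive constant, (8) is a Sobolev problem of size $N'$. It is always feasible: take $u=-Zx$ on $Q_i$ and $u=0$ elsewhere. Its value $f_i$ is finite, and is convex because it is a partial minimum of a jointly convex function. The *coarse model* is

$$\Psi(x):=\frac\kappa2[Zx]_N^2+\sum_{i=1}^Mf_i(E_ix). \tag{9}$$

**Definition 3.** *The two-level residual at $a$ is $R(a):=-\inf_x\Psi(x)$.*

**Theorem 3.3** (Two-level error bound). *Let $\tau=\kappa^2$, let $a^*$ solve (6), and put $\Delta_a=F(a)-F(a^*)$.*

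*(a) Suppose that $u_i$ is feasible in (8) at $x$, with gap $\epsilon_i$, for every $i$. Then $a^+=a+Zx+\sum_i\eta_iu_i$ is feasible, and*
$$F(a^+)-F(a)\le\Psi(x)+\sum_i\epsilon_i.$$

*(b) Some $x$ with $\|x\|_\infty\le N^m\sqrt{2\Delta_a}$ satisfies $\Psi(x)\le-\Delta_a/\tau$.*

*Consequently $R(a)\le\Delta_a\le\tau R(a)$ and $[a-a^*]_N^2\le2\tau R(a)$.*

*Proof.* We have $a^+=\sum_i\eta_i(a+Zx+u_i)$. At each vertex this is a convex combination of points of $\mathcal C_v$, so $a^+$ is feasible. With $\delta=a^+-a$,
$$F(a^+)-F(a)=\tfrac12[\delta]_N^2+\langle G,\delta\rangle.$$
The linear terms in (8) sum exactly to $\langle G,\delta\rangle$, and Lemma 3.2(a) bounds the quadratic term. This proves (a).

Let $\delta^*=a^*-a$. Strong convexity gives $[\delta^*]_N^2\le2\Delta_a$. Apply Lemma 3.2(b) to $\delta^*/\tau$. The resulting $x$ obeys the stated bound, and each $u_i$ is feasible in (8) because $a+\delta^*/\tau$ is feasible. Therefore
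$$\Psi(x)\le\frac{\kappa^2}{2\tau^2}[\delta^*]_N^2+\frac1\tau\langle G,\delta^*\rangle=-\frac{\Delta_a}\tau.\qquad\square$$

## 4 Algorithmic Framework

### 4.1 Coordinating the patches

By Theorem 3.3, a constant number of minimizations of $\Psi$ halve the gap. The coarse model is still ill-conditioned, and each evaluation of an $f_i$ requires solving a patch problem. On the other hand, $\Psi$ has only $O(M)$ variables, so dense linear algebra on them is affordable. The next lemma, proved in Section 7.1, makes this trade.

**Lemma 4.1.** *Let $\Psi(x)=\frac12x^\top Sx+\sum_{i=1}^Mf_i(E_ix)$, where $S\succeq0$ is given, each $E_i$ selects $r$ coordinates, and every coordinate is selected at least once. Suppose that each $f_i$ is convex with $|f_i|\le1$ on $[-1,1]^r$. For $0<\epsilon<1$, a deterministic algorithm minimizes $\Psi$ over $\{\|x\|_\infty\le1\}$ to within $\epsilon$ using*

- *$O(M\log(2M/\epsilon))$ evaluations of individual functions $f_i$, each with additive error at most $c\epsilon/M$, and*
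- *$O(M^5\log(2M/\epsilon))$ other operations.*

*The constants depend only on $r$.*

Thus an average patch is visited only logarithmically often, whatever the conditioning.

---

**Algorithm 1:** $\mathrm{Halve}(N,F,a,\Delta)$

**Input:** a Sobolev problem of size $N$ and a feasible $a$ with gap at most $\Delta$.

**if** $N<N_0$ **then** take a constant number of projected gradient steps and **return** the result.

**repeat** $\lceil2\tau\rceil$ times:

1. Using Lemma 4.1, find $x$ that minimizes (9) over $\|x\|_\infty\le N^m\sqrt{2\Delta}$ to within $\Delta/(4\tau)$. Evaluate the $f_i$ by repeated calls to $\mathrm{Halve}(N',\cdot)$.
2. By the same calls, find feasible $u_i$ for (8) at $x$ with gaps at most $\Delta/(4\tau M)$.
3. Set $a\leftarrow a+Zx+\sum_i\eta_iu_i$ and $\Delta\leftarrow(1-\frac1{2\tau})\Delta$.

**Return:** $a$.

---

### 4.2 Complexity of the framework

Write $\Xi(n)=\exp(C(\log\log(10n))^2)=n^{o(1)}$, with $C$ sufficiently large.

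**Theorem 4.2.** *Algorithm 1 returns a feasible point with gap at most $\Delta/2$ in $O(n\,\Xi(n))$ operations, where $n=N^d$. The bound is independent of $g$, $\Delta$ and the sets $\mathcal C_v$.*

*Proof.* For $N<N_0$, the condition number of $F$ is bounded, so a constant number of projected gradient steps suffice. For $N\geq N_0$, Theorem 3.3 shows that one pass through steps 1–3 leaves a gap of at most
$$(1-1/\tau)\Delta_a+\Delta/(2\tau)\le(1-1/(2\tau))\Delta.$$
This proves correctness.

To bound the work, put $\rho=N^m\sqrt{2\Delta}$ and let $\|x\|_\infty\le\rho$. The feasible point $u=-Zx\,\mathbf 1_{Q_i}$ has objective value at most $C\rho^2$ in (8). At $x=0$ the same point shows that $f_j(0)\le0$ for all $j$. Theorem 3.3(a) gives $\Psi(0)\geq-\Delta$, and so $f_i(0)\geq-\Delta$. By convexity, $f_i(\xi)\geq2f_i(0)-f_i(-\xi)$. Hence

$$|f_i|\le\Lambda:=CN^{2m}\Delta\quad\text{on }[-\rho,\rho]^r, \tag{10}$$

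and we know a feasible point of each patch problem with gap at most $2\Lambda$.

After rescaling by $\rho$ and $\Lambda$, step 1 applies Lemma 4.1 with $\epsilon=cN^{-2m}$. It makes $O(M\log N)$ evaluations. By (10), each evaluation needs $O(\log N)$ halvings at size $N'$, and so does each solve in step 2.

Forming $G$ and the matrix $S$ takes $O(N^d)$ operations, because the coarse basis functions have bounded overlap. The constraint sets in (8) are translates of the $\mathcal C_v$ or all of $\mathbb R^b$, so projections still cost $O(1)$.

Let $T(N)$ be the worst-case cost divided by $N^d$. Since $M^5\le N^d$ and $M(N')^d\le7^dN^d$,
$$T(N)\le C(\log N)^2\,(T(N')+1).$$
As $N'\le N^{9/10}$, the recursion has depth $O(\log\log N)$. Thus $T(N)=O(\Xi(n))$. □

## 5 Different Variants of the Algorithm

### 5.1 Trend filtering with squared loss

Problem (3) differs from a Sobolev problem in that its Hessian vanishes on constants. We treat the constant as one further coarse variable.

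**Theorem 5.1** (Complexity of odd-order trend filtering). *Fix $d$, $b$ and an odd order $k$. For all $y$, $\lambda>0$ and $0<\varepsilon\le1/2$, a deterministic algorithm computes an $\varepsilon$-accurate solution of (2). The number of operations is*

- *$O(n\,\Xi(n)\log(1/\varepsilon))$ when $b=1$;*
- *$O(n\,\Xi(n)\log^3(1/\varepsilon))$ for general $b$ and any $p\in[1,\infty]$.*

*Proof.* Work on the torus. Start from $\alpha=0$, whose gap is at most $\Delta=\|y\|^2/2$. Given a feasible $\alpha$ with gap at most $\Delta$, define for $z\in\mathbb R^b$
$$\phi(z)=\min_u\Big\{\tfrac12[u]_N^2+\langle\nabla\bar f(\alpha),u\rangle\ :\ \alpha+z+u\text{ is feasible in (3)}\Big\}.$$
This is the value of a Sobolev problem, and it is convex in $z$. The objective in braces is at least $\bar f(\alpha+z+u)-\bar f(\alpha)$. The point $u=-z$ is feasible, and $\nabla\bar f(\alpha)$ is orthogonal to constants. Therefore

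$$-\Delta\le\phi(z)\le n\|z\|^2. \tag{11}$$

Write $\alpha^*-\alpha=z^*+u^*$, where $u^*$ has mean zero. The nonzero eigenvalues of $L$ are at least $N^{-2}$, so $\|u^*\|\le N^m\|\nabla^mu^*\|$ and $[u^*]_N^2\le2\|\nabla^mu^*\|^2$. Taking $u=u^*/2$ gives
$$\phi(z^*/2)\le-\tfrac12\big(\bar f(\alpha)-\bar f(\alpha^*)\big).$$

Suppose that we know a number $\rho\geq\sqrt\Delta$ with $\|z^*\|_\infty\le\rho$ for some optimal $\alpha^*$. Use Lemma 4.1, with $M=1$ and $S=0$, to minimize $\phi$ on $[-\rho,\rho]^b$ to within $\Delta/8$. Then compute $u$ to within $\Delta/8$. The point $\alpha+z+u$ has gap at most $3\Delta/4$. By (11) and Theorem 4.2, this step costs
$$O\big(n\,\Xi(n)\log^2(n\rho^2/\Delta)\big).$$
By (4), $O(\log(1/\varepsilon))$ such steps suffice. It remains to choose $\rho$.

Let $b=1$. If $\alpha^*-\alpha$ is positive everywhere, subtract its minimum from $\alpha^*$. The result lies between $\alpha$ and $\alpha^*$, so it is feasible and still optimal. The negative case is symmetric. We may thus assume that $\min(\alpha^*-\alpha)\le0\le\max(\alpha^*-\alpha)$. Then, by (4),
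$$|z^*|\le\|u^*\|_\infty\le N^m\sqrt{2\Delta}=:\rho,$$
and the logarithm is $O(\log n)$.

Now let $b$ be arbitrary. If $\lambda\geq bN^m\|y\|$, the mean-zero unconstrained minimizer of $\bar f$ is feasible, and $\beta^*$ is the mean of $y$. Otherwise $\|z^*\|_\infty\le2\lambda\le2bN^m\|y\|=:\rho$, and the logarithm is $O(\log(n/\varepsilon))$. In both cases the powers of $\log n$ are absorbed into $\Xi(n)$. □

For nonpolyhedral penalties, the error bound in the conference version of [11] assumes that no block $D_j\beta^*$ vanishes. Theorem 5.1 needs no such assumption.

### 5.2 Trend filtering with a general loss

Theorem 5.1 evaluates the proximal map of the penalty, so standard composite methods become available.

**Corollary 5.2.** *Replace the squared loss in (2) by a $\mu$-strongly convex $f$ with $\ell$-Lipschitz gradient. Suppose that $\beta=0$ has gap at most a known $\Delta_0$. A point with gap at most $\varepsilon\Delta_0$ can be found with $O(\sqrt{\ell/\mu}\log(2/\varepsilon))$ evaluations of $\nabla f$. The other work per evaluation is $n\,\Xi(n)$ times a polylogarithm of $\ell/\mu$, $1/\varepsilon$ and $2+\lambda^2/(\mu\Delta_0)$.*

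*Proof.* We may assume that $\ell\geq4\mu$. Put $\theta=1-\sqrt{\mu/\ell}$. By [22, Proposition 4], the accelerated proximal gradient method has gap $O(\Delta_0\theta^t)$ after $t$ steps, provided that its $t$-th subproblem is solved to within $\Delta_0(\mu/\ell)t^{-4}\theta^t$ in value.

The penalty is $C\lambda\sqrt n$-Lipschitz. So a point at distance $e$ from the solution of a subproblem has gap at most $\ell e^2/2+C\lambda\sqrt n\,e$ in it. By strong convexity, the data of each subproblem have norm $O(\sqrt{\Delta_0/\mu}+\lambda\sqrt n/\ell)$. The relative accuracy required of Theorem 5.1 is therefore inverse polynomial in $n$ and the listed quantities. □

### 5.3 Obstacle problems

**Corollary 5.3.** *Let $\mathcal E$ be differentiable. Suppose that, whenever $a$ and $a+\delta$ satisfy the constraints of (6),*
$$\tfrac\mu2[\delta]_N^2\le\mathcal E(a+\delta)-\mathcal E(a)-\langle\nabla\mathcal E(a),\delta\rangle\le\tfrac\ell2[\delta]_N^2,$$
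*where $\ell/\mu=O(1)$. Then a known bound on the gap of a feasible point can be reduced by a factor $\varepsilon$ with $O(\log(2/\varepsilon))$ gradients and $O(n\,\Xi(n)\log(2/\varepsilon))$ operations.*

*Proof.* Minimizing $\frac\ell2[\delta]_N^2+\langle\nabla\mathcal E(a),\delta\rangle$ over feasible steps is a Sobolev problem. If $a$ has gap $\Delta_a\le\Delta$, its optimal value is at least $-\Delta_a$. The step $(\mu/\ell)(a^*-a)$ shows that this value is at most $-(\mu/\ell)\Delta_a$. Solving to within $\mu\Delta/(2\ell)$ takes $O(1)$ calls to Algorithm 1, and multiplies the bound $\Delta$ by $1-\mu/(2\ell)$. □

For example, take $m=2$ and $\mathcal E(a)=\frac12\|La\|^2+\langle g,a\rangle$. Let $\mathcal C_v=\{0\}$ outside a domain that occupies at most half of the torus, and let $\mathcal C_v$ be an interval inside it. Feasible steps vanish on half of the vertices, so the Poincaré inequality gives $\ell/\mu=O(1)$. This is the finite-difference clamped plate with two obstacles, on a domain of any shape.

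## 6 Even Orders

For even $k$, the dual variables live on edges and the dual Hessian vanishes on all circulations. Lemma 3.2 then has no analogue with a small coarse space. The next theorem, in the spirit of [15], indicates that the obstruction is not specific to our method.

**Theorem 6.1.** *Fix an even $k\geq2$ and a number $\vartheta\geq1$. Suppose that order-$k$ graph $\ell_1$-trend filtering on square images with $n$ pixels can be solved $\varepsilon$-accurately in $n^{1+o(1)}\log^{O(1)}(1/\varepsilon)$ operations. Then every system $Az=\mathbf b$ with $A\in\{1,2\}^{s\times s}$ and $\|A^{-1}\|\le s^\vartheta$ can be solved to relative error $s^{-\vartheta}$ in*
$$s^{2+(2\vartheta+6)/k+o(1)}\ \text{ operations.}$$

If Theorem 5.1 held for every even order, these dense systems could be solved in $s^{2+\gamma}$ operations for every $\gamma>0$. The best bound we know for them is the cost of matrix multiplication, for which a recent preprint gives the exponent $9/4$ [19].

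## 7 Proofs

### 7.1 Proof of Lemma 4.1

We smooth the dual problem with a log-Laplace transform, as for the entropic barrier [3]. Each block keeps a linear model, which is recomputed only after its dual variable has moved appreciably. As in [6], steps are chosen so that descent pays for the total movement.

**Frames.** A *frame* $(\bar\xi,W)$ gives affine coordinates $\omega=W^{-1}(\xi-\bar\xi)$ on $\mathbb R^r$. For a log-concave probability density $\nu$, let $\tilde\nu$ be its density in these coordinates.

- The frame is *$\gamma$-accurate* if the mean of $\tilde\nu$ has norm at most $\gamma$ and its covariance is within $\gamma$ of $I$ in operator norm.
- The frame is *$K$-good at $\xi$* if $\tilde\nu(\omega)\le Ke^{-\|\omega\|/K}$ everywhere, and $\tilde\nu\geq1/K$ on the ball of radius $1/K$ about the coordinates of $\xi$.

We use four facts. The constants $K_0$, $K_1$ and $\rho$ in them depend only on $r$.

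**(F1)** *A $\frac1{100}$-accurate frame is $K_0$-good at every point whose coordinates have norm at most $\frac1{25}$.*

An isotropic log-concave density is at most $C$ everywhere and at least $c$ on the ball of radius $1/9$ [16, Theorem 5.14]. Its superlevel set at height $c/2$ is convex, contains that ball and has volume at most $2/c$. This set therefore has bounded radius, and log-concavity along rays gives exponential decay. A $\frac1{100}$-accurate frame is close enough to an isotropic one that the lower bound holds for $\|\omega\|\le1/10$.

**(F2)** *Given a frame with $\tilde\nu\le Ke^{-\|\omega\|/K}$, one can compute a $\frac1{200}$-accurate frame from $O_{r,K}(1)$ values of the unnormalized log-density, each with a sufficiently small constant error.*

Truncation to a large fixed cube changes the moments of order at most two arbitrarily little. In a grid of mesh $\delta$, the cells that meet the boundary of a convex subset of this cube have total volume $O(\delta)$. Write $\tilde\nu$ as an integral of the indicators of its convex superlevel sets. It follows that Riemann sums approximate the truncated moments to within $O(\delta)$, uniformly in $\nu$. Small errors in the logarithm multiply the weights by factors close to one, and the normalization cancels in ratios. The one-dimensional marginals have bounded densities, so the covariance is at least $cI$. Centring and whitening with the estimated moments gives the new frame.

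**(F3)** *For some $\rho\le\frac1{100}$, a $\frac1{200}$-accurate frame remains $\frac1{100}$-accurate when $\tilde\nu$ is multiplied by $e^{\langle\zeta,\omega\rangle}$, with $\|\zeta\|\le\rho$, and renormalized.*

This follows from the tail bound in (F1).

**(F4)** *A frame that is $K_0$-good at $\xi$ for $\nu$ is $K_1$-good at $\xi$ for $\nu^2/\int\nu^2$.*

Indeed, $\int\tilde\nu^2$ is bounded above and below by constants.

**The smoothed dual.** Add $\epsilon I/(rM)$ to $S$. This changes $\Psi$ by at most $\epsilon/2$ on the cube and makes $S$ invertible. For *prices* $\pi=(\pi_1,\dots,\pi_M)$, with $\pi_i\in\mathbb R^r$, set
$$x(\pi)=-S^{-1}\sum_iE_i^\top\pi_i,\qquad H(\pi)=\tfrac12x(\pi)^\top Sx(\pi).$$
The function $H$ is a convex quadratic with $\nabla_iH(\pi)=-E_ix(\pi)$. At temperature $t>0$, define
$$\psi_i(\pi_i)=t\log\int_{[-1,1]^r}e^{(\langle\pi_i,\xi\rangle-f_i(\xi))/t}\,d\xi,\qquad\Gamma_t(\pi)=H(\pi)+\sum_i\psi_i(\pi_i).$$
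Let $\nu_i$ be the normalized integrand. It is log-concave, and its mean is $\nabla\psi_i(\pi_i)$.

The algorithm runs phases at $t=1,\frac12,\frac14,\dots$. Each phase starts with prices $\pi$ and, for every $i$, a frame that is $K_1$-good for $\nu_i$ at $E_ix(\pi)$. For $t=1$, the choice $\pi=0$ with identity frames has this property if $K_1$ is large enough.

At the start of a phase, every halfspace whose boundary contains $E_ix(\pi)$ has $\nu_i$-measure at least $c$. Thus, for all $\pi'$,
$$\psi_i(\pi_i')\geq\psi_i(\pi_i)+\langle\pi_i'-\pi_i,E_ix(\pi)\rangle-Ct.$$
Adding the tangent inequality for $H$ gives

$$\Gamma_t(\pi)-\inf\Gamma_t\le CMt. \tag{12}$$

To *refresh* block $i$ is to compute a $\frac1{200}$-accurate frame $(\bar\xi_i,W_i)$ by (F2), and to record the current price as $\hat\pi_i$. This costs $O(1)$ evaluations of $f_i$ with error $ct$. By (F3), the frame stays $\frac1{100}$-accurate in the *trust region*
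$$\|W_i^\top(\pi_i-\hat\pi_i)\|\le\rho t.$$
A phase first refreshes all blocks and then proceeds in rounds.

**One round.** Parametrize new prices by $\pi_i'=\pi_i+tW_i^{-\top}\zeta_i$, and put
$$J(\zeta)=\frac1t\Big(H(\pi')-H(\pi)+\sum_i\langle\bar\xi_i,\pi_i'-\pi_i\rangle\Big).$$
This is an explicit convex quadratic, with $J(0)=0$ and $\nabla_iJ(\zeta)=W_i^{-1}(\bar\xi_i-E_ix(\pi'))$.

Let $\mathcal W=\{w:\|w_i\|\le\frac1{50}\text{ for all }i\}$. For $w\in\mathcal W$, let $\zeta(w)$ minimize $J(\zeta)+\frac12\|\zeta\|^2+\langle w,\zeta\rangle$, and let $V(w)$ be the minimum value. The function $V$ is concave, and its gradient $\zeta(w)$ is $1$-Lipschitz. With $\sigma=\rho/200$, we seek $w\in\mathcal W$ for which $\zeta=\zeta(w)$ satisfies

$$\frac1{50}\sum_i\|\zeta_i\|-\langle w,\zeta\rangle\le\sigma. \tag{13}$$

The left side is the Frank–Wolfe gap for maximizing $V$ over $\mathcal W$, whose squared diameter is at most $M$. One full Frank–Wolfe step brings $V$ within $M/2$ of its maximum. While (13) fails, a Frank–Wolfe step of size $\sigma/M$ increases $V$ by at least $\sigma^2/(2M)$. So $O(M^2)$ steps suffice. Including one matrix inversion, they cost $O(M^4)$ operations.

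Since $\nabla J(\zeta)=-w-\zeta$, convexity and (13) give
$$J(\zeta)\le\langle\nabla J(\zeta),\zeta\rangle\le-\frac1{50}\sum_i\|\zeta_i\|+\sigma.$$

Move the prices along $\theta\zeta$, increasing $\theta$ from $0$. Stop at $\theta=1$, or earlier if a block reaches the boundary of its trust region. Along the segment, $\|W_i^{-1}(\nabla\psi_i-\bar\xi_i)\|\le\frac1{100}$. Also $J(\theta\zeta)\le\theta J(\zeta)$. Hence

$$\frac{\Gamma_t(\pi_{\rm new})-\Gamma_t(\pi)}t\le-\frac1{100}\sum_i\|\theta\zeta_i\|+\sigma. \tag{14}$$

If some blocks have reached their boundaries, refresh those blocks and start another round. Otherwise the phase ends.

**The number of rounds.** Suppose that $R$ refreshes have occurred after the initial $M$. Each was preceded by a total movement of at least $\rho$ in its block since that block's previous refresh. There have been at most $R+1$ rounds. Summing (14) and using (12), we get
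$$R\rho/100-(R+1)\rho/200\le CM.$$
So $R=O(M)$. A phase therefore uses $O(M)$ evaluations and $O(M^5)$ operations.

**The end of a phase.** The last step has $\theta=1$ and stays inside all trust regions, so $\|\zeta_i\|\le2\rho$. At the final prices,
$$\|W_i^{-1}(E_ix(\pi)-\bar\xi_i)\|=\|w_i+\zeta_i\|\le\tfrac1{25}.$$
By (F1), each frame is $K_0$-good at $E_ix(\pi)$. Halving $t$ squares each density, so (F4) supplies the starting condition for the next phase.

Write $x=x(\pi)$. Goodness implies that $E_ix\in[-1,1]^r$ and $\sup\nu_i\le K_0^2\,\nu_i(E_ix)$. Taking logarithms, we obtain, for every $\xi\in[-1,1]^r$,
$$f_i(\xi)\geq f_i(E_ix)+\langle\pi_i,\xi-E_ix\rangle-2t\log K_0.$$
Sum these inequalities and use $Sx=-\sum_iE_i^\top\pi_i$. It follows that $x$ minimizes $\Psi$ over the cube to within $2Mt\log K_0$. We stop when this is at most $\epsilon/2$, which takes $O(\log(2M/\epsilon))$ phases. □

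### 7.2 Proof of Theorem 6.1

We draw an array of regions whose averages encode the linear system. We then show that one call to a trend filtering solver applies a constant-factor preconditioner for that encoding. Constants may now depend on $\vartheta$, and we may assume that $s$ is large.

**The layout.** Let $h$ be the least multiple of $12$ with $h\geq s^{(\vartheta+3)/k}$. Tile an image of side $3h(s+2)$ by cells of side $3h$. Then $n=O(s^{2+(2\vartheta+6)/k})$. We use the cells $(i,j)$ with $0\le i\le s+1$ and $1\le j\le s$, counting rows from the top. The *core* of a cell is its central $h\times h$ square.

We construct disjoint sets of pixels, called *clusters*. They are $X_i$ for $1\le i\le s$, and $Y_{ij}$ for $0\le i\le s$ and $1\le j\le s$.

- For $1\le i\le s$, fill core $(i,j)$ from left to right by repeating this pattern of pixel columns: one of $Y_{i-1,j}$, then $A_{ji}$ of $X_i$, then one of $Y_{ij}$, then $A_{ji}$ of $X_i$. The period divides $12$.
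- In the pixel row just above this core, give $Y_{i-1,j}$ the pixels above its own columns, and give the rest to $X_i$. Give the next row above the core to $Y_{i-1,j}$. Do the same below the core with $Y_{ij}$.
- Join horizontally adjacent cores of row $i$ by extending the pixel row just below them across the gap, as part of $X_i$.
- Fill cores $(0,j)$ and $(s+1,j)$ with $Y_{0j}$ and $Y_{sj}$, respectively. Join the two pieces of each $Y_{ij}$ by a vertical segment.

Every cluster is connected: within each striped core, $X_i$ winds between two interlocking combs. Let $U$ be the union of the clusters.

For a vector $\mathbf c=(x_i,t_{ij})$, let $V\mathbf c$ be the image that equals $x_i$ on $X_i$, equals $t_{ij}$ on $Y_{ij}$, and vanishes off $U$. Let $\mathcal M\mathbf c$ list its averages over the cores:
$$(\mathcal M\mathbf c)_{0j}=t_{0j},\qquad(\mathcal M\mathbf c)_{ij}=\frac{t_{i-1,j}+t_{ij}+2A_{ji}x_i}{2+2A_{ji}},\qquad(\mathcal M\mathbf c)_{s+1,j}=t_{sj}.$$

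The matrix $\mathcal M$ is square and has $O(s^2)$ nonzero entries. Put $z_i=2(-1)^ix_i$. Clearing denominators and taking alternating sums in $i$ expresses $(Az)_j$ as a combination, with bounded coefficients, of the averages in column $j$. In particular, prescribing the average $\mathbf b_j$ at $(0,j)$ and zero elsewhere gives $Az=\mathbf b$.

In general the same sums give $\|x\|\le Cs^{\vartheta+1/2}\|\mathcal M\mathbf c\|$. Solving successively for the $t_{ij}$ gives $\|\mathbf c\|\le Cs^{\vartheta+2}\|\mathcal M\mathbf c\|$. By the choice of $h$,

$$\|V\mathbf c\|\le\sqrt n\,\|\mathbf c\|\le Ch^{k+1}\|\mathcal M\mathbf c\|. \tag{15}$$

**A spectrally equivalent matrix.** The set $U$ stays away from the image boundary. Thus $\|L^{k/2}w\|=\|\nabla^kw\|$ for $w$ supported in $U$. Define $\mathcal G=V^\top((L^k)_{UU})^{-1}V$, with the rows of $V$ restricted to $U$. We claim that

$$\sqrt{\mathbf c^\top\mathcal G\mathbf c}=\sup_{\operatorname{supp}w\subseteq U}\frac{\langle w,V\mathbf c\rangle}{\|\nabla^kw\|}\asymp h^{k+1}\|\mathcal M\mathbf c\|. \tag{16}$$

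Let $P$ be the horizontal moving average over $12$ pixels. For the lower bound, place in the middle of each core a smooth bump $\phi_{ij}$ of total mass one with $\|\nabla^k\phi_{ij}\|\le Ch^{-k-1}$. Periodicity gives $\langle P^\top\phi_{ij},V\mathbf c\rangle=(\mathcal M\mathbf c)_{ij}$. Now take $w=\sum(\mathcal M\mathbf c)_{ij}P^\top\phi_{ij}$.

For the upper bound we use a consequence of Lemma 3.1. If $w$ vanishes on a subsquare of side at least $\max\{k,cl\}$ in a square $Q$ of side $l>k$, then

$$\|w\|_Q\le Cl^k\|\nabla^kw\|_Q. \tag{17}$$

Indeed, the approximating polynomial is small on the subsquare, and its norms on the two squares are comparable.

Let $\bar u$ equal the average of $V\mathbf c$ on each core and vanish elsewhere. Each cell has a corner square of side $h$ that is disjoint from $U$. So (17) and the Cauchy–Schwarz inequality give
$$|\langle w,\bar u\rangle|\le Ch^{k+1}\|\mathcal M\mathbf c\|\,\|\nabla^kw\|.$$

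On each core, $u=V\mathbf c-\bar u$ is horizontally periodic with mean zero. Write $u=(I-P)^ku+u'$. Then $\|u'\|\le C\|u\|$, and $u'$ vanishes at depth greater than $12k$ inside the cores. Since $I-P$ is a horizontal difference composed with a bounded stencil,
$$|\langle w,(I-P)^ku\rangle|\le C\|u\|\,\|\nabla^kw\|.$$
Every pixel of $U$ at which $u'$ can be nonzero lies within distance $O(k)$ of a $k\times k$ square disjoint from $U$. Applying (17) on squares of constant size gives $|\langle w,u'\rangle|\le C\|u\|\,\|\nabla^kw\|$. As $\|u\|\le\|V\mathbf c\|$, inequality (15) completes the proof of (16).

**Applying $\mathcal G^{-1}$ by trend filtering.** Let $\Pi$ be the orthogonal projection onto
$$\mathcal S=\{\beta:L^{k/2}\beta\text{ is constant on each cluster}\}.$$
The complement $\mathcal S^\perp$ consists of the images $L^{k/2}w$ with $w$ supported in $U$ and $V^\top w=0$.

Given a vector $\mathbf r$, choose $w_0$ supported in $U$ with $V^\top w_0=\mathbf r$, using one pixel per cluster. Then $\Pi L^{k/2}w_0=L^{k/2}w$ for some $w$ supported in $U$ with $V^\top w=\mathbf r$. On $U$ we have $L^kw=V\mathbf c$ for some $\mathbf c$, and hence $\mathcal G\mathbf c=\mathbf r$. So $\mathcal G^{-1}\mathbf r$ can be read from one application of $\Pi$.

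To apply $\Pi$, label the clusters and the individual pixels outside $U$ by distinct integers in $[1,n]$. Subtract the mean to obtain an image $u_0$. Let $\beta_0$ be the mean-zero solution of $L^{k/2}\beta_0=u_0$. With $D=BL^{k/2}$, set
$$\alpha_0=\operatorname{sign}(Bu_0),\qquad y_0=\beta_0+D^\top\alpha_0.$$

We claim that for $\lambda=1$ and $\|e\|\le n^{-C}$, the trend filtering solution for the data $y_0+e$ is $\beta_0+\Pi e$. First, $D(\beta_0+\Pi e)$ vanishes on edges inside clusters and has sign $\alpha_0$ on all other edges. Second, $e-\Pi e=L^{k/2}w$, where $w$ is supported in $U$, sums to zero on each cluster, and satisfies $\|w\|_1\le n^{O(1)}\|e\|\le1$. Route $w$ along spanning trees of the clusters. This gives $w=B^\top\alpha'$, with $\|\alpha'\|_\infty\le1$ and $\alpha'$ supported inside clusters, where $\alpha_0=0$. Thus $\alpha_0+\alpha'$ certifies optimality, as claimed.

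The fast cosine transform computes $\beta_0$, and hence $y_0$, to any inverse polynomial accuracy in $n\log^{O(1)}n$ operations. The solution map is nonexpansive and $\|y_0\|\le n^{O(1)}$. After rescaling its input, one call to the assumed solver with $\varepsilon=n^{-O(1)}$ therefore applies $\Pi$, and so $\mathcal G^{-1}$, to any prescribed inverse polynomial accuracy.

By (16), Richardson iteration on the normal equations of $\mathcal M$, preconditioned by a constant multiple of $h^{2k+2}\mathcal G^{-1}$, contracts at a constant rate. Both $\mathcal M$ and $\mathcal G$ have polynomial condition numbers, so sufficiently small inverse polynomial errors preserve the contraction. Hence $O(\log s)$ calls solve $Az=\mathbf b$, at a total cost of $n^{1+o(1)}$ operations. □

## 8 Discussion

The conditioning of a difference operator limits dual gradient ascent, but it does not determine the complexity of odd-order lattice trend filtering. Measured by a two-level residual, the problem has an error bound with a size-independent constant. That residual can be computed recursively in almost linear time.

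Our results are operation counts in real arithmetic. We have not analyzed bit complexity or run experiments, and the constants, particularly in Lemma 4.1, are far too large for direct use. The one-step model of Section 3 is the part most likely to be practical. Theorem 6.1 is informative only for large even orders, and it leaves $k=2$ open. Irregular graphs also remain open, because our proof uses smooth partitions of unity.
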